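\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{que}{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\PGL}{\mathrm{PGL}_2}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Fix}{Fix}

\title{Rational Functions with Few Values and\\ Two-Dimensional Subcodes of Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main known cases of the Upper Bound Conjecture for $(w_1,w_2)$-separating Reed-Solomon codes come from functions with few values. We prove an inverse theorem for such functions in every characteristic. Suppose that a rational function of degree $d$ over $\F_q$ takes at most $4q/(3d)-C$ values, where $C$ is a large absolute constant. Then, outside $O(d)$ arguments, its values are those of a Galois covering of the line. Moreover, either the function is itself a Galois covering, or these values come from a proper subfield. This determines, up to boundedly many points, the value sets of minimal value set rational functions with sufficiently many values. For $w_1w_2$ large and $q>2(w_1w_2)^2$, we deduce that a two-dimensional subcode confirms the conjecture if and only if $q\equiv0,\pm1\pmod{w_1w_2}$. The conjecture itself remains open.
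\end{abstract}

\section{Introduction}

Let $q$ be a power of a prime $p$, and let $K$ be the algebraic closure of $\F_q$. The Reed-Solomon code $RS_k(q)$ consists of the evaluations on $\F_q^*$ of the polynomials over $\F_q$ of degree less than $k$.

\begin{defin}
A code is $(w_1,w_2)$-separating if, for any disjoint sets $U,V$ of at most $w_1$ and $w_2$ codewords, there is a coordinate at which no word of $U$ agrees with a word of $V$.
\end{defin}

Put $m=w_1w_2$ and $k_0=\lceil (q-1)/m\rceil+1$. Distinct codewords agree in at most $k-1$ places, so $RS_k(q)$ is separating for $k<k_0$. Silverberg, Staddon and Walker \cite{ssw} asked whether the corresponding condition is necessary for the identifiable parent property. Kim, Sin and Song \cite{kss} studied the following form of the problem.

\begin{que}
(Upper Bound Conjecture) Does $RS_{k_0}(q)$ always fail to be $(w_1,w_2)$-separating?
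\end{que}

\begin{thr}
(\cite{fer,mor,kss}) The answer is positive if $k_0-1$ divides $q-1$, in particular if $m\mid q-1$. It is also positive if $m\mid q$.
\end{thr}

Further results appear in \cite{kss,sk,fu}. Theorem 1 follows from one criterion, Lemma 2 of \cite{kss}: if the image of a nonconstant polynomial $f$ is a sum or a product of two sets of sizes $w_1$ and $w_2$, then the subcode spanned by $1$ and $f$ is not separating. How far can this method go? If any two-dimensional subcode of $RS_{k_0}(q)$ is not separating, then the quotient of its generators is a rational function of degree about $q/m$ that maps nearly all of $\F_q$ into $m$ points. So we need to understand functions with almost the least possible number of values. Their degree may be proportional to $q$, in which case Weil's bound gives no information.

\begin{defin}
A function $G\in K(x)$ is Galois over $\F_Q$ if $K(x)/K(G)$ is a Galois extension whose group lies in $\PGL(\F_Q)$.
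\end{defin}

The study of polynomials of degree $d$ with exactly $\lceil q/d\rceil$ values began with Carlitz, Lewis, Mills and Straus \cite{clms} and Mills \cite{mills}. Borges and Reis recently completed their classification \cite{br2}, having first found the value sets.

\begin{thr}
(\cite{br1}) A value set of such a polynomial with more than two elements has the form $\{au^v+b: u\in\mathcal U\}$, where $\mathcal U$ is a vector space over a subfield $\F_{q'}$ and $v\mid q'-1$.
\end{thr}

Polynomials with slightly more values were treated by Gomez-Calderon and Madden \cite{gm} for $d<q^{1/4}$, and Voloch \cite{vol} bounded value sets over prime fields. Less is known for rational functions. Bartoli, Borges and Quoos \cite{bbq} showed that a Galois function takes at most $\lceil (q+1)/d\rceil+1$ values on $\PP(\F_q)$, and proved a converse under additional hypotheses. The general problem is raised at the end of \cite{br1}.

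\begin{que}
Which rational functions of degree $d$ take only $\lceil (q+1)/d\rceil$ values on $\PP(\F_q)$, and how are they related to Galois functions?
\end{que}

We first prove an inverse theorem (Theorem 3), valid in all characteristics whenever $q/d$ exceeds an absolute constant. In that range it describes the value sets in Question 2 up to boundedly many points, and shows that only a large subfield can prevent the function from being Galois. We then apply it to Question 1. For large $m$ and $q>2m^2$, two-dimensional subcodes settle exactly the cases $m\mid q-1$, $m\mid q$ and $m\mid q+1$ (Theorem 4). We do not decide Question 1 in the remaining cases.

Our differential equation is a projective version of the one of Mills \cite{mills}. We apply the methods of St\"ohr and Voloch \cite{sv} to the curve $\varphi(x)=\varphi(y)$, as was done for polynomials in \cite{vol}. The link between minimal value sets and Frobenius nonclassical curves is due to Borges \cite{bor}.

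\section{Main Results}

\subsection{Inverse Theorem for Rational Functions with Few Values}

All constants implied by $O$, $\ll$ and $\gg$ are absolute. Let $\Omega$ be the separable closure of $K(x)$. The Hasse derivatives of $f\in\Omega$ are defined by $f(x+\varepsilon)=\sum_j f^{[j]}\varepsilon^j$, and $f'=f^{[1]}$.

\begin{thr}
There is an absolute constant $C$ with the following property. Let $\varphi\in\F_q(x)$ have degree $d\ge1$, and suppose that $S\subseteq\PP(\F_q)$ satisfies
\begin{equation}\label{hyp}
\#\{a\in\F_q:\varphi(a)\in S\}\ \ge\ \frac{|S|d}{2}+\frac q3+Cd .
\end{equation}
Then there are a power $Q$ of $p$ and a function $G$, Galois over $\F_Q$, such that the following hold for $\Sigma=G(\PP(\F_Q))$.
\begin{enumerate}
\item[(i)] $\big||\Sigma|-q/d\big|\le C$, and $\varphi$ maps all but at most $Cd$ elements of $\F_q$ into $\Sigma$.
\item[(ii)] Either $Q=q$ and $G=\varphi$, or $Q\le 2d$ and all but at most $C$ points of $\Sigma$ lie in a M\"obius image of the projective line over a proper subfield of $\F_q$.
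\item[(iii)] $\varphi=G(h)$ for an algebraic function $h\in\Omega$ with
\[
\frac1{h^Q-h}=\frac1{(x^q-x)h'}-\frac{h^{[2]}}{h'^2}.
\]
\end{enumerate}
\end{thr}

For $f\in\Omega$ with $f'\neq0$, the \emph{osculating map} $O_f\in\PGL(\Omega)$ is given by
\[
O_f(x+\varepsilon)=f+\frac{f'\varepsilon}{1-\mu\varepsilon},\qquad \mu=f^{[2]}/f'.
\]
It is the unique M\"obius map agreeing with $f$ through order two. Hence $O_{R(f)}=O_{R,f}\circ O_f$ for separable $R\in K(X)$, where $O_{R,f}$ is the osculating map of $R$ at the point $f$. We call a separable $\varphi\in K(x)$ \emph{$q$-special with map $\rho$} if
\[
O_\varphi(x^q)=\rho(\varphi),\qquad \rho\in K(X).
\]
Being special is unaffected by a M\"obius change of the target. We write $n=\deg\rho$, and $\Fix\rho$ for the set of fixed points of $\rho$. If $n>1$, then $|\Fix\rho|\le n+1$.

\begin{lem}
Let $\varphi$ be $q$-special of degree $d$.
\begin{enumerate}
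\item[(1)] $n=q/d+O(1)$.
\item[(2)] If $\varphi$ is unramified at $a$, then $\varphi(a)\in\Fix\rho$ if and only if $a\in\PP(\F_q)$.
\item[(3)] If $y\in\Omega$ and $\varphi(y)=\varphi(x)$, then $O_y(x^q)=y^q$. In particular, if $K(x)/K(\varphi)$ is Galois, then $\varphi$ is Galois over $\F_q$.
\end{enumerate}
\end{lem}

\textit{Proof.} The entries of $O_\varphi$ have degree $O(d)$, so $nd=q+O(d)$. At an unramified point $a$, the map $O_\varphi$ specializes to an invertible map sending $a$ to $\varphi(a)$ and $a^q$ to $\rho(\varphi(a))$. This gives (2). For (3), note that $O_{\varphi,y}$ sends both $O_y(x^q)$ and $y^q$ to $\rho(\varphi)$. $\Box$

\begin{lem}
If $C$ is large enough, then (\ref{hyp}) implies that $\varphi$ is $q$-special.
\end{lem}

\textit{Proof.} An inseparable function maps at most $|S|d/2$ points into $S$, so $\varphi$ is separable. Change the target coordinate over $K$ so that $\infty\notin S$. Call $a\in\F_q$ good if $\varphi(a)\in S$ and $\varphi$ is unramified at $a$. The number $\nu$ of good points is at least the left side of (\ref{hyp}) minus $2d$. Put $z=x^q-x$, $T(X)=\prod_{s\in S}(X-s)$ and
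\[
E=\frac{T'(\varphi)}{T(\varphi)}+\frac1{z\varphi'}-\frac{\varphi^{[2]}}{\varphi'^2}
=\frac{T'(\varphi)}{T(\varphi)}+\frac1{O_\varphi(x^q)-\varphi}.
\]
The function $T(\varphi)'/T(\varphi)+1/z$ has only simple poles and vanishes at infinity. The residues of its two terms cancel at good points. Hence
\[
\deg E\le(|S|d-\nu)+(q-\nu)+O(d).
\]
At a good point $a$ write $\varphi=s+c_1u+c_2u^2+\cdots$ with $u=x-a$. Then
\[
\frac1{\varphi-s}=\frac1{c_1u}-\frac{c_2}{c_1^2}+O(u),\qquad
\frac1{z\varphi'}=-\frac1{c_1u}+\frac{2c_2}{c_1^2}+O(u).
\]
So $E(a)=\kappa_s:=\sum_{s'\in S\setminus\{s\}}1/(s-s')$, which depends only on $s$.

By linear algebra there are polynomials $P_1,P_2$ of degree at most $|S|/2$, not both zero, with $P_1(s)\kappa_s=P_2(s)$ for all $s\in S$. Necessarily $P_1\neq0$. The function $P_1(\varphi)E-P_2(\varphi)$ has $\nu$ zeros and degree at most $\frac32|S|d+q-2\nu+O(d)$, which is less than $\nu$ by (\ref{hyp}). So it vanishes. Thus $E\in K(\varphi)$, and $O_\varphi(x^q)\in K(\varphi)$. $\Box$

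\smallskip
The main step is the following descent, which is proved in Section 2.2.

\begin{lem}
There is an absolute constant $n_0$ with the following property. Let $\varphi$ be $q$-special of degree $d$, with map $\rho$ of degree $n\ge n_0$. Suppose that $K(x)/K(\varphi)$ is not Galois. Then there are a power $Q\le2d<q$ of $p$, a $Q$-special function $G$ with the same map $\rho$, and $h\in\Omega$, such that $\varphi=G(h)$ and $O_h\in\PGL(\Omega^Q)$.
\end{lem}

\textit{Proof of Theorem 3.} By Lemma 2, $\varphi$ is special. Since (\ref{hyp}) gives $q/d\ge C$, we may assume that $n$ is large. Apply Lemma 3 repeatedly. The field size decreases while $\rho$ stays the same, so we reach a $Q$-special function $G$ that is Galois over $\F_Q$. By the chain rule,
\begin{equation}\label{chain}
\varphi=G(h),\qquad O_h\in\PGL(\Omega^Q).
\end{equation}
The map $O_{G,h}$ sends both $O_h(x^q)$ and $h^Q$ to $\rho(\varphi)$. Hence $O_h(x^q)=h^Q$, which is (iii).

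By Lemma 1, $\varphi$ maps all but $2d$ elements of $\F_q$ into $\Fix\rho$, so it attains $n-O(1)$ points of $\Fix\rho$ on $\F_q$. The same holds for $G$ on $\F_Q$. Being Galois, $G$ has at most three branch values. So $\Sigma$ and $\Fix\rho$ differ in $O(1)$ points, which gives (i).

It also follows that all but $O(1)$ points of $\Sigma$ lie in $\PP(\F_q)$. By L\"uroth's theorem $K(G)$ has a generator in $\F_Q(x)$, so $\Sigma$ is a M\"obius image of a subset of $\PP(\F_Q)$. The cross-ratios of $\Sigma\cap\PP(\F_q)$ therefore lie in $\F_q\cap\F_Q$. If Lemma 3 was used at least once, this is a proper subfield of $\F_q$. This gives (ii). $\Box$

\begin{cor}
There is an absolute constant $C_1$ such that the following hold for every $\varphi\in\F_q(x)$ of degree $d\ge1$, with $V_\varphi=\varphi(\PP(\F_q))$.
\begin{enumerate}
\item[(1)] Suppose $|V_\varphi|\le 4q/(3d)-C_1$. Then the conclusions of Theorem 3 hold. In particular $\varphi$ is Galois over $\F_q$, unless $\F_q$ has a proper subfield with more than $q/d-C_1$ elements. Thus $\varphi$ is Galois if $q$ is prime or $d\le\sqrt q-C_1$.
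\item[(2)] If $|V_\varphi|=\lceil(q+1)/d\rceil\ge C_1$, then $V_\varphi$ differs in at most $C_1$ points from $G(\PP(\F_Q))$, for some $Q$ and some $G$ Galois over $\F_Q$.
\end{enumerate}
\end{cor}

\textit{Proof.} In both cases (\ref{hyp}) holds with $S=V_\varphi$. Then (1) follows from (i) and (ii). For (2), note that by (i) the set $V_\varphi$ contains at least $q/d-C$ points of $\Sigma$. $\Box$

\subsection{Descent to a Smaller Field}

\textit{Heights.} Let $L\subset\Omega$ be a finite extension of $K(x)$. For a place $v$ of $L$, let $\ord_v$ extend the usual order on $K(x)$. Give $v$ the weight $e_v/[L:K(x)]$, where $e_v$ is its ramification index, and write $\int$ for weighted sums over places. For $f\neq0$ put
\[
\hgt f=\int\max(0,-\ord_vf)=\int\max(0,\ord_vf),
\]
and put $\hgt0=0$. The height is independent of $L$ and is subadditive under sums and products. For $R\in K(X)$ we have $\hgt R(f)=\deg R\cdot\hgt f$. If a polynomial has coefficients in $K[x]$ of degree at most $b$, then the heights of its roots sum to at most $b$. The \emph{local form} of $f$ at $v$ is $f-f(v)$, or $1/f$ if $v$ is a pole. For a matrix $M$, we write $M^{(Q)}$ for the matrix of $Q$-th powers of its entries.

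\smallskip
\textit{Wronskians.} Let $f_0,\dots,f_r\in L$ be linearly independent over $K$. Their \emph{orders} $\epsilon_0<\dots<\epsilon_r$ form the lexicographically least sequence for which the Wronskian $\det(f_i^{[\epsilon_j]})$ is nonzero. We use the following facts from \cite[Section 1]{sv} and \cite{gv}.
\begin{enumerate}
\item[(W1)] $\epsilon_r$ is at most the degree of the linear series. If $\epsilon$ is an order and $\binom{\epsilon}{i}\not\equiv0\pmod p$, then $i$ is an order.
\item[(W2)] Multiplying all $f_i$ by $f$ multiplies the Wronskian by $f^{r+1}$. The Wronskian in $x$ is $(dy/dx)^{\sum\epsilon_j}$ times the Wronskian in another separating variable $y$. Neither operation changes the orders.
\item[(W3)] For a power $P$ of $p$, the $f_i$ are independent over $L^P$ if and only if $\epsilon_r<P$.
\end{enumerate}

\begin{lem}
Let $h\in\Omega$ have degree at most $g$ over $K(x)$, and let $O_h\in\PGL(\Omega^Q)$ for a power $Q>2g$ of $p$. At a place $v$ let $u$ and $h_v$ be the local forms of $x$ and $h$. Put $o_v=\ord_vh_v$ and $r_v=\ord_v(dh_v/du)$. Then $r_v\ge o_v-1$ and $\int r_v=2\hgt h-2$. Moreover, either $o_v\ge Q/g-1$, or $o_v=1$ and $O_h$ has invertible reduction at $v$.
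\end{lem}

\textit{Proof.} Work in $L=K(x,h)$. We have $h_v=(a_1u+a_2)/(a_3u+a_4)$ with $a_i\in L^Q$. The orders of the nonzero $a_i$ are multiples of $Q/e_v\ge Q/g>2$. So no cancellation occurs in the numerator or the denominator, and $o_v\equiv0,\pm1$ modulo $Q/e_v$. If $o_v=1$, then $\ord_va_2>\ord_va_1=\ord_va_4\le\ord_va_3$, so the reduction is invertible. The logarithmic derivative $a_1/(a_1u+a_2)-a_3/(a_3u+a_4)$ has order at least $-1$, so $r_v\ge o_v-1$. The formula for $\int r_v$ follows from $\int\ord_vh'=0$. $\Box$

\smallskip
For the rest of this section $\varphi$ is as in Lemma 3, and $n=q/d+O(1)$ is sufficiently large. By a \emph{root} we mean one of the $d$ elements $y\in\Omega$ with $\varphi(y)=\varphi(x)$. Every root has $\hgt y=1$. Since $y'=\varphi'(x)/\varphi'(y)$, it also has $\hgt y'\le4d$. The \emph{level} of $y$ is the order in $\varepsilon$ of $y(x+\varepsilon)-O_y(x+\varepsilon)$. It is infinite exactly when $y\in\PGL(K)x$. So the least level $Q$ of a root is finite.

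\begin{lem}
$Q$ is a power of $p$, and $n\ll Q\le2d$. There is a root $y$ such that $\hgt y'\gg q/Q$ and $O_y=N^{(Q)}$, with $N\in\PGL(\Omega)\setminus\PGL(\Omega^p)$.
\end{lem}

\textit{Proof.} If $y$ has level $Q$, then $1,x,y,xy$ have orders $0,1,2,Q$. By (W1), $Q\le2d<q$, and $Q$ is $3$ or a power of $p$. Write
\begin{equation}\label{J}
y(x+\varepsilon)=y+\frac{y'\varepsilon}{1-\mu\varepsilon}+J\varepsilon^Q+\cdots,\qquad J\ne0 .
\end{equation}
We compare the zeros and the poles of $J$.

\textit{Zeros.} Call two roots equivalent if one agrees with a M\"obius function of the other through order $Q$. This equivalence relation is invariant under the Galois group over $K(\varphi)$, and it has more than one class. Hence at most $d/2$ roots have level greater than $Q$.

Consider the pairs $(a,b)\in\F_q^2$ of unramified points with $\varphi(a)=\varphi(b)$. By Lemma 1 and the Cauchy-Schwarz inequality, there are at least $(q-2d)^2/(n+1)\ge0.9qd$ of them. They are smooth points of the curve $\varphi(X)=\varphi(Y)$, and at most $qd/2$ lie on components of level greater than $Q$. So we can fix a root $y$ of level $Q$ for which these pairs give places of $K(x,y)$ of total weight at least $0.4q$.

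At such a place, $u=x-a$ and $y-b$ are uniformizers. Putting $\varepsilon=-u$ in (\ref{J}) gives $b\equiv O_y(a)+J(-u)^Q\pmod{u^{Q+1}}$. By Lemma 1(3), $O_y(a)\equiv O_y(x^q)=y^q\equiv b\pmod{u^q}$. So $J$ vanishes at this place.

\textit{Poles.} At each place $v$ we compute $J$, $y'$ and $\mu$ from the local forms of $x$ and $y$. As $J\,dx^Q/dy$ is unchanged by constant M\"obius substitutions, the local orders of $J$ have weighted sum $2-2Q<0$. So the poles of $J$ have total order at least $0.4q$.

Let $A_v,B_v\ge0$ be the pole orders of $y'$ and $\mu$, so that $\int A_v\le\hgt y'+2$. Let $\psi$ be the local form of $\varphi$, expressed in the local coordinate at $x(v)$ or $y(v)$ as appropriate. All $\psi^{[j]}(x)$ and $\psi^{[j]}(y)$ are regular at $v$, and
\[
\int\ord_v\psi'(x)=\int\ord_v\psi'(y)=2d-2.
\]
From (\ref{J}) and $\psi(x)=\psi(y)$ we get
\[
\psi^{[Q]}(x)=\psi'(y)J+\sum_{i=1}^Q\binom{Q-1}{i-1}\psi^{[i]}(y)\,y'^i\mu^{Q-i}.
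\]
So $J$ has a pole of order at most $\ord_v\psi'(y)+Q(A_v+B_v)$. We claim that
\begin{equation}\label{B}
(Q-2)B_v\le2\ord_v\psi'(x)+QA_v.
\end{equation}
For $Q=3$ this follows from $\psi^{[2]}(x)=\psi'(x)\mu+\psi^{[2]}(y)y'^2$. Otherwise $Q$ is a power of $p$. With $s=1/\varepsilon$ we have
\[
\sum_{0<j<Q}\psi^{[j]}(x)s^{-j}=\sum_{0<j<Q}\psi^{[j]}(y)y'^j(s-\mu)^{-j}+O(s^{-Q}).
\]
Multiply by $(s-\mu)^Q=s^Q-\mu^Q$, take polynomial parts in $s$, and differentiate in $s$. The result is an identity $P_1(s)=P_2(s-\mu)$ between polynomials of degree $Q-2$ with leading coefficient $-\psi'(x)$. The coefficients of $P_1$ are regular, and those of $P_2$ have order at least $-QA_v$. By Gauss's lemma, the pole orders of the roots $\lambda$ of $P_1$ sum to at most $\ord_v\psi'(x)$. Likewise those of the $\lambda-\mu$ sum to at most $\ord_v\psi'(x)+QA_v$. For each $\lambda$, one of $\lambda$ and $\lambda-\mu$ has a pole of order at least $B_v$. This proves (\ref{B}).

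Summing over $v$ gives $q\ll d+Q\hgt y'$, and hence $\hgt y'\gg q/Q$. Since $\hgt y'\le4d$, we get $Q\gg n$. In particular $Q>3$, so $Q$ is a power of $p$. By (W3), the functions $1,x,y,xy$ are dependent over $\Omega^Q$ but not over $\Omega^{pQ}$. This is the assertion about $O_y$. $\Box$

\smallskip
We keep this $y$ and $N$. The next two lemmas use the large height of $y'$ to force certain invariant differentials to vanish.

\begin{lem}
We have $\varphi=\Phi(x,x^Q)$, where $\Phi\in K(X,Y)$ has degree $g\ll Q/n$ in $X$ and degree $b\le2d/Q$ in $Y$. Moreover,
\begin{equation}\label{cov}
\Phi(X,x^Q)=\Phi(O_y(X),y^Q).
\end{equation}
\end{lem}

\textit{Proof.} Let $g\le d$ be least such that the functions $x^i,x^i\varphi$ $(0\le i\le g)$ are dependent over $K(x^Q)$. As $\varphi$ is separable, $g\ge1$. Let $H(x)\neq0$ be the Wronskian of the $2g$ functions with $i<g$. Their orders are less than $Q$ by (W3). Clearing the denominator of $\varphi$ shows that $\deg H\le4gd$.

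Write $y=(a_1x+a_2)/(a_3x+a_4)$, with $a_i\in\Omega^Q$ and determinant $\Delta$. After multiplication by $(a_3x+a_4)^{g-1}$, the system $y^i,y^i\varphi$ $(i<g)$ arises from $x^i,x^i\varphi$ by a linear substitution over $\Omega^Q$ of determinant $\Delta^{g(g-1)}$. Hasse derivatives of order less than $Q$ are $\Omega^Q$-linear, and $y'=\Delta/(a_3x+a_4)^2$. So (W2) gives
\[
H(x)=y'^{\,\omega}H(y),\qquad \omega=\sum\epsilon_j-g(g-1)\ge g^2 .
\]
Thus $g^2\hgt y'\le8gd$, and $g\ll Q/n$ by Lemma 5. In particular $4g\le Q$.

The dependence gives $\Phi=A/B$ with $A,B\in K[X,Y]$ coprime. Let $c$ be the greatest common divisor of $A(x,x^Q)$ and $B(x,x^Q)$. Then $\deg c\ge Qb-d$. Modulo $(x-a)^Q$ these two polynomials equal $A(x,a^Q)$ and $B(x,a^Q)$, which have degree at most $g$ and are not both zero. Hence $\ord_ac$ is at most the corank of the Sylvester matrix of $A$ and $B$ at $Y=a^Q$. This is at most the order of the resultant at $a^Q$. So $\deg c\le2gb$, and $b\le2d/Q$.

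Finally, both sides of (\ref{cov}) have degree $g$ over $\Omega^Q$. They agree at $X=x$, which has degree $Q>2g$ over $\Omega^Q$. So they are equal. $\Box$

\smallskip
Call an element of $\Omega$ \emph{small} if its height is $O(d/Q)$.

\begin{lem}
We have $\Phi(X,x^Q)=G(M^{(Q)}X)$ for some $G\in K(X)$ and $M\in\PGL(\Omega)$. The entries of $M$ can be chosen so that they and their first three Hasse derivatives are small.
\end{lem}

\textit{Proof.} Put $W=A_XB-AB_X$. Then $W(x,x^Q)\neq0$, because $\varphi'\neq0$. Let $\theta(X,Y,\eta)=X+\sum_{j\ge1}\theta_j\eta^j$ be the solution of $\Phi(\theta,Y+\eta)=\Phi(X,Y)$. By induction on $j$, $W^{2j-1}\theta_j$ is a polynomial of degree $O(jg)$ in $X$ and $O(jb)$ in $Y$. Let $\chi$ be the cross-ratio of the four series $\theta(X_i,Y,\eta)$, divided by the cross-ratio of the variables $X_1,\dots,X_4$. We claim that $\chi=1$.

Suppose that $\chi=1+c(X_1,\dots,X_4,Y)\eta^P+\cdots$ with $c\ne0$. Expressing $\chi$ through divided differences of $\theta$ shows that $c\prod_iW(X_i,Y)^{2P}$ is a polynomial of degree $O(Pg)$ in each $X_i$ and $O(Pb)$ in $Y$. Apply to (\ref{cov}) the Taylor expansion of $\Omega^Q$ with respect to $x^Q$. It sends $x^Q$ to $x^Q+\eta$, sends $y^Q$ to $y^Q+y'^Q\eta+\cdots$, and sends $O_y$ to a M\"obius map. Since M\"obius maps preserve cross-ratios,
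\[
c(X_1,\dots,X_4,x^Q)=y'^{\,QP}c(O_y(X_1),\dots,O_y(X_4),y^Q).
\]
Put $X_i=x+\varepsilon_i$. The left side becomes a nonzero power series in the $\varepsilon_i$. Let $f(x)$ be a nonzero coefficient of least total degree $\ell\ge0$. Then $\deg f\ll Pd$ and $f(x)=y'^{\,QP+\ell}f(y)$. So $Q\hgt y'\ll d$, contrary to Lemma 5.

Thus $\chi=1$, and $\theta$ is a M\"obius function of $X$. So $\Phi(\cdot,Y_1)$ and $\Phi(\cdot,Y_2)$ differ by a M\"obius substitution for generic $(Y_1,Y_2)$. This condition is constructible, so we may specialize $Y_1$ to a suitable constant. This gives $G$, and a map $M$ over the algebraic closure of $K(x)$.

Taking $Q$-th roots of all coefficients gives $A_1(X,x)/B_1(X,x)=G_1(MX)$, where $A_1,B_1$ have degree at most $b$ in $x$. For general $s\in K$, the polynomial $A_1-sB_1$ has $g$ simple roots. One of them has height at most $b/g$. By implicit differentiation, its first three Hasse derivatives have height $O(b)$. The map $M$ sends this root to a constant, and three values of $s$ determine $M$. So $M$ is defined over $\Omega$ and satisfies the stated bounds. $\Box$

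\smallskip
\textit{Proof of Lemma 3.} Put $h=M^{(Q)}x$, $t=x^{q/Q}$ and $F=Mt$. Then $\varphi=G(h)$ and $O_h=M^{(Q)}$, so Lemma 4 applies to $h$. Put $\Lambda=\hgt h=d/g$. By Lemma 6, small elements have height $O(\Lambda/n)$.

We have $O_{G,h}(F^Q)=O_\varphi(x^q)=\rho(G(h))$, so $F^Q\in K(h)$. Since $h$ is separating, $F=\tau(h)$ for some $\tau\in K(X)$. Its degree $e$ satisfies
\[
e\Lambda=\hgt F=q/Q+O(d/Q),
\]
so $1\le e\ll1$. We shall show that $\tau$ has no branch value, so that $e=1$. If $\tau$ is inseparable, every point counts as a branch value.

\smallskip
\textit{Step 1: if $s$ is a branch value, then $\xi_s=M^{-1}s$ lies in $\PP(\Omega^p)$.} For this step we may make separate constant M\"obius changes of $h$ and of the pair $(F,M)$. So assume that $s=0$ and that $\tau$ has a multiple zero at $0$. Since $t'=0$, differentiating $F=(a_1t+a_2)/(a_3t+a_4)$ gives
\[
F'=c_0+c_1F+c_2F^2,\qquad c_0=\frac{a_1a_2'-a_1'a_2}{a_1a_4-a_2a_3},
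\]
with all $c_i$ small. At a zero $v$ of $h$ we have $r_v\ge0$, so $F$ and $F'=\tau'(h)h'$ both have order at least $o_v$. Hence $c_0$ has zeros of total order at least $\Lambda-O(d/Q)$. Being small, $c_0$ must vanish. So $(a_1:a_2)\in\PP(\Omega^p)$, as required.

\smallskip
\textit{Step 2: there is at most one branch value.} Let $\sigma$ be an automorphism of $\Omega$ over $K(\varphi)$ with $\sigma x=y$. By (\ref{cov}), $\sigma(M)N=\gamma M$ with $G\circ\gamma^{(Q)}=G$. In particular $\gamma\in\PGL(K)$. Lemma 1(3) gives $Nt=\sigma t$. Therefore $\sigma h=\gamma^{(Q)}h$ and $\sigma F=\gamma F$. So $\tau\circ\gamma^{(Q)}=\gamma\circ\tau$, and $\gamma$ permutes the branch values.

The map $N$ sends $t$ to $\sigma t$ and $\xi_s$ to $\sigma\xi_{\gamma s}$. If there were two branch values, $N$ would send three distinct points of $\PP(\Omega^p)$ into $\PP(\Omega^p)$. This contradicts $N\notin\PGL(\Omega^p)$.

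\smallskip
\textit{Step 3: there is no branch value.} Suppose there is exactly one. Changing $(F,M)$ by a constant map, assume it is $\infty$, so that $\gamma$ is affine. Put $\xi=\xi_\infty$ and $M_0X=1/(X-\xi)$, or $M_0X=X$ if $\xi=\infty$. Then $M=\alpha M_0+\beta$, where $\alpha$, $\beta$ and their first three Hasse derivatives are small. Thus
\[
F=\alpha u+\beta,\qquad u=M_0t\in\Omega^p.
\]
If $\alpha'=0$, then $\sigma(M_0)NM_0^{-1}$ is an affine map with slope in $\Omega^p$ that sends $u$ to $\sigma u$. This again gives $N\in\PGL(\Omega^p)$. So $\alpha'\ne0$, and $F'=c_1F+c_0$ with $c_0,c_1$ small and $c_1\neq0$. Hence $\hgt F'=e\Lambda+O(d/Q)$.

Now count the zeros of $F'$. Passing to the local form of $x$ at infinity changes the count by at most $2$. Where $F$ is finite, $\tau$ is unramified, so $F'$ has order $r_v$. At the zeros of $F'$ that are poles of $F$, the formula $F=(F'-c_0)/c_1$ shows that the $o_v$ have weighted sum $O(d/Q)$. At those places $\ord_vF'\le r_v+2eo_v$. By Lemma 4, $e\Lambda\le2\Lambda+O(d/Q)$, so $e=2$.

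A map of degree two with a single branch value exists only for $p=2$. After constant changes of coordinates, $F=h^2+h$. Since $(h^{[2]})^2=h'h^{[3]}$, we obtain
\begin{equation}\label{two}
(F^{[2]}+F'^2)^2=F'F^{[3]}.
\end{equation}
As $q/Q\ge4$ and $\xi$ is a square, we have $u'=u^{[3]}=0$ and $u^{[2]}=\kappa u^2$. Here $\kappa=\xi^{[2]}$ is a small square, with $\kappa=0$ if $\xi=\infty$. So (\ref{two}) is an equation of degree at most four in $u$ with small coefficients, and the coefficient of $u^4$ is $(\alpha\kappa+\alpha'^2)^2$. Since $\hgt u\gg nd/Q$, all the coefficients vanish. Thus $\alpha\kappa=\alpha'^2\ne0$. So $\alpha$ is a square and $\alpha'=0$, a contradiction.

\smallskip
We have shown that $e=1$. Hence $O_{G,X}(\lambda(X^Q))=\rho(G(X))$ for some $\lambda\in\PGL(K)$. By Lang's theorem \cite{lang}, $\lambda=\delta^{-1}\delta^{(Q)}$ for some $\delta\in\PGL(K)$. Replacing $G$ by $G\circ\delta^{-1}$ and $h$ by $\delta h$ makes $G$ a $Q$-special function with map $\rho$. $\Box$

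\subsection{Two-Dimensional Subcodes of Reed-Solomon Codes}

We return to Question 1. Here ``separating'' means $(w_1,w_2)$-separating, and $m=w_1w_2$. We write $\mu_r$ for the group of $r$-th roots of unity in $K$.

\begin{lem}
Suppose that a two-dimensional subcode of $RS_k(q)$ is not separating. Then some $\varphi\in\F_q(x)$ of degree $d$, with $1\le d\le k-1$, maps at least $q-k+d$ elements of $\F_q^*$ into a set $S\subseteq\PP(\F_q)$ with $|S|\le m$.
\end{lem}

\textit{Proof.} Let $f_1,f_2$ span the subcode, and put $\varphi=f_1/f_2$. Then $f_1$ and $f_2$ have at most $k-1-d$ common zeros. Let $U,V$ be a pair of sets that is not separated. Every element of $\F_q^*$ is a zero of one of the at most $m$ differences between a word of $U$ and a word of $V$. Away from the common zeros, each difference vanishes only on one fibre of $\varphi$. $\Box$

\begin{thr}
There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $q>2m^2$, the code $RS_{k_0}(q)$ has a two-dimensional subcode that is not separating if and only if $q\equiv0,\pm1\pmod m$.
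\end{thr}

\textit{Proof.} Put $D=k_0-1$.

\textit{Sufficiency.} If $m\mid q-1$, then $x^D$ maps $\F_q^*$ onto $\mu_m$. If $m\mid q$, an additive polynomial of degree $D$ with $D$ roots in $\F_q$ has an additive group of order $m$ as its image. In both cases the construction in Lemma 2 of \cite{kss} applies.

Now let $m\mid q+1$, so that $D=(q+1)/m$. Choose $\theta\in\F_{q^2}\setminus\F_q$, and put $P=(x-\theta)^D$ and $\bar P=(x-\theta^q)^D$. Then $\bar P/P$ maps $\F_q$ into $\mu_m$. For $\alpha\in\mu_{q+1}$, the polynomials $f_\alpha=\alpha P+\alpha^{-1}\bar P$ are distinct and lie in one two-dimensional subspace of $\F_q[x]$. They satisfy
\[
f_\alpha-f_\beta=(\alpha-\beta)\big(P-\bar P/(\alpha\beta)\big).
\]
Let $\lambda$ generate $\mu_{q+1}$ and let $\zeta$ generate $\mu_m$. Take $\alpha_i=\lambda\zeta^{iw_2}$ for $0\le i<w_1$, and $\beta_j=\lambda^{-1}\zeta^j$ for $0\le j<w_2$. No $\alpha_i$ equals a $\beta_j$, because $q+1>2m$. The products $\alpha_i\beta_j$ cover $\mu_m$. So the sets $\{f_{\alpha_i}\}$ and $\{f_{\beta_j}\}$ are not separated.

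\smallskip
\textit{Necessity.} Take $\varphi$ and $S$ from Lemma 8, and let $\nu$ be the number of elements of $\F_q^*$ mapped into $S$. Since $mD\le q+m-2$,
\[
0\le md-\nu\le(m-1)(1-(D-d)).
\]
Hence $d\ge D-1\ge2m-1$ and $md-\nu\le m-1$. It follows that $|S|=m$, and that every fibre over $S$ contains an unramified point of $\F_q^*$. Also, at most three points of $\PP(\F_q)$ are not mapped into $S$.

Condition (\ref{hyp}) holds. Take $\rho$, $Q$, $G$ and $h$ from the proof of Theorem 3. Let $\Gamma$ be the group of $G$, and put $g=|\Gamma|$. By Lemma 1, $Q/g=m+O(1)$ and $S\subseteq\Fix\rho$. By (\ref{chain}), Lemma 4 applies to $h$. Since $o_v\ge1$ and $\varphi$ has an unramified point over each $s\in S$, so does $G$. Being Galois, $G$ is unramified over $S$. By Lemma 1(2), $G^{-1}(S)\subseteq\PP(\F_Q)$. Write
\[
mg=Q+1-j,\qquad j=|\PP(\F_Q)\setminus G^{-1}(S)|.
\]

We claim that $j\le2$. If $G=\varphi$ and $Q=q$, then $j\le3$, and a group of order $d>6$ cannot preserve a set of three points. Otherwise $Q\le2d$, so $\Lambda=\hgt h=d/g\gg m$. Let $s$ be one of the $j$ points, and let $v$ be a place with $h(v)=s$ and $o_v=1$. The reduction of $O_h$ is invertible, and it sends $x(v)$ to $s$ and $x(v)^q$ to $s^Q=s$. So $x(v)$ is one of the at most three rational points not mapped into $S$. Such places have total weight at most $3$. By Lemma 4,
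\[
\int_{h(v)=s}r_v\ge(\Lambda-3)(1-O(1/m))>\tfrac23\Lambda.
\]
Since all $r_v\ge0$ and $\int r_v<2\Lambda$, the claim follows.

If $j=1$, then $m$ is a power of $p$, and $m\mid q$. Otherwise $Q\equiv\pm1\pmod m$ and $p\nmid g$. There are two cases.

\textit{Case 1: $g\le60$.} The cross-ratios of $S$ lie in $\F_q\cap\F_Q$. This subfield of $\F_Q$ therefore has at least $m-1>\sqrt Q$ elements. So $\F_Q\subseteq\F_q$, and $q\equiv\pm1\pmod m$.

\textit{Case 2: $g>60$.} A subgroup of $\PGL(K)$ of order prime to $p$ and greater than $60$ is cyclic or dihedral. Move the two fixed points of its rotation subgroup to $0$ and $\infty$. If $j=2$, they are the two missing points. If $j=0$, they are conjugate over $\F_Q$. In both cases $G^{-1}(S)$ becomes a coset of $\mu_{mg}$. Hence $S$ is a M\"obius image of a set $S'$ which is either a coset of $\mu_m$, or the image of a coset of $\mu_{2m}$ under $\zeta\mapsto\zeta+\zeta^{-1}$.

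Since $S\subseteq\PP(\F_q)$, the $q$-th power map agrees on $S'$ with a M\"obius map. So on the relevant coset we have, respectively,
\begin{align*}
\zeta^q(a_3\zeta+a_4)&=a_1\zeta+a_2,\\
(\zeta^q+\zeta^{-q})\big(a_3(\zeta+\zeta^{-1})+a_4\big)&=a_1(\zeta+\zeta^{-1})+a_2,
\end{align*}
with $(a_3,a_4)\ne(0,0)$. Suppose that $q\not\equiv0,\pm1\pmod m$. In the first identity, the exponents $q+1,q,1,0$ are distinct modulo $m$. In the second, the exponent $q$ and at least one of $q\pm1$ differ modulo $2m$ from all the other exponents. Independence of characters gives $a_3=a_4=0$, a contradiction. $\Box$

\smallskip
The construction for $m\mid q+1$ needs only $m\ge3$ and $q+1>2m$, so it answers Question 1 for all such parameters. When $\F_q$ has no large subfield, Theorem 3 also controls dimensions well above $k_0$.

\begin{thr}
Let $\varepsilon>0$, let $m$ be sufficiently large in terms of $\varepsilon$, and let $1\le k-1\le(\frac43-\varepsilon)q/m$. Suppose that $\F_q$ has no proper subfield with more than $m/2$ elements, and that $\PGL(\F_q)$ has no subgroup with order in the interval $[(q-k)/m,\,k-1]$. Then every two-dimensional subcode of $RS_k(q)$ is separating.
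\end{thr}

\textit{Proof.} Otherwise take $\varphi$ and $S$ from Lemma 8. The left side of (\ref{hyp}) is at least $q-O(q/m)$, and the right side is at most $(1-\varepsilon/2)q+O(q/m)$. So Theorem 3 applies. Since $q/d\ge3m/4$, the subfield alternative is impossible, and $\varphi$ is Galois over $\F_q$. Its group has order $d\le k-1$, and $md\ge q-k$. This is a contradiction. $\Box$

\smallskip
For example, let $q$ be a sufficiently large prime such that $(q^2-1)/24$ has no prime factor up to $3m$. Such primes have positive density by Dirichlet's theorem. A subgroup with order in the stated interval would be cyclic or dihedral. Its order would be $2(q\pm1)/i$ with $m<i\le3m$, which forces $i\mid24$ and is impossible for large $m$. So for these primes the conclusion of Theorem 5 holds throughout the stated range of $k$.

\section{Conclusion and Further Works}

We showed that a rational function with at most $4q/(3d)-O(1)$ values sends all but $O(d)$ arguments into the value set of a Galois covering. It is itself such a covering unless $\F_q$ has a large subfield. For large $w_1w_2$ and $q>2(w_1w_2)^2$, this determines exactly when the Upper Bound Conjecture can be confirmed within a two-dimensional subcode.

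Three problems remain. First, we have not decided Question 1. In the range of Theorem 4 with $q\not\equiv0,\pm1\pmod m$, any unseparated pair of coalitions in $RS_{k_0}(q)$ must have an affine span of dimension at least three. We expect that no such pair exists once $q$ is large in terms of $m$. Second, the function $h$ in Theorem 3 is only shown to be algebraic. Proving that it is rational for a suitable $Q$, as holds for minimal value set polynomials \cite{br2}, would be the next step towards a full answer to Question 2. Third, we have neither computed the absolute constants nor tried to optimize the factor $4/3$.

\end{document}
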